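\documentclass[]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\E{\mathbb{E}}
\def\w{\omega}
\def\imu{_\mathrm{imu}}
\def\SO{\operatorname{SO}}
\def\Var{\operatorname{Var}}
\def\Cl{\mathcal{C}}
\def\Nb{\mathcal{N}}
\def\HH{\mathcal{H}}
\def\Err{\mathcal{E}}
\def\ii{\mathrm{i}}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{\bf Unbiased Estimation and Minimax Drift \\ in Vision-Aided Inertial Navigation under Small Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the position error of a monocular visual-inertial system must grow when features have a finite lifetime. The motion has six degrees of freedom and is bounded and uniformly exciting. Alignment and bias offsets are unknown. The noise is Gaussian with known law, and its level $\sigma$ is below a threshold that does not depend on time. It includes Gauss--Markov biases and, for the accelerometer, a random walk. The biases also contain unknown inputs, bounded by a small $\epsilon$ in magnitude (gyro) or in rate (accelerometer). We estimate height, and every coordinate if a compass is present, with root-mean-square error $O(\sigma\sqrt t+\epsilon t)$ for $t\ge\sigma^{-2}$. This is minimax optimal whenever the admissible class contains a steadily advancing motion with some margin. In particular, the linear drift caused by the statistical bias of triangulation can be removed entirely. The main tool is a recursive observer, run in complex arithmetic, that is exactly unbiased when $\epsilon=0$ and the calibration and initial state are known. For any $\epsilon>0$, on the contrary, every estimator whose variance is $O(t)$ has a worst-case bias linear in $t$, even with a stereo camera and known attitude.
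\end{abstract}

\section{Introduction}

We study the long-term accuracy of navigation with a camera and an inertial measurement unit (IMU). Features are tracked for a while and then lost, so position is obtained by adding up displacements, and errors add up with them. A covariance analysis of the linearized model predicts that the error in height is a random walk, of size $\sigma\sqrt t$ for noise of level $\sigma$. However, displacement is a nonlinear function of the images, and its estimate typically has a statistical bias of order $\sigma^2$. The accumulated bias $\sigma^2t$ overtakes the random walk at $t\approx\sigma^{-2}$. A correction of finite order postpones this time, but any residual bias eventually dominates.

A second source of error was identified by Hernandez, Tsotsos and Soatto \cite{HTS}. They argue that the rates of the IMU biases should be treated as bounded unknown inputs rather than as noise, and they bound the set of trajectories that noise-free data cannot distinguish. They also remark that an error enters the gauge whenever the reference group of features is replaced, but do not estimate its growth. We ask what the least possible growth is, over all estimators, and how it depends on the distinction between noise and unknown inputs.

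Our upper bounds assume bounded, uniformly exciting motion and Gaussian noise of known law and small, fixed level. The random part of the gyro bias is stationary, while that of the accelerometer may include a random walk. The results concern height, or any coordinate if there is a compass.

{\em The first result is an exactly unbiased visual-inertial observer.} Without unknown inputs, and given the calibration and the initial state, its error has mean zero and variance $O(\sigma^2t)$. This holds for every admissible motion and scene, with a fixed number of features per frame (Claim~\ref{cl-unb}).

{\em The second and main result is the drift law $\sigma\sqrt t+\epsilon t$.} Here alignment, bias offsets and initial state are unknown, and a small $\epsilon$ bounds the magnitude of the unknown input in the gyro and the rate of that in the accelerometer. We attain this error for all $t\ge\sigma^{-2}$. It cannot be improved if a steadily advancing motion is admissible with some margin (Claim~\ref{cl-law}). Thus the noise contributes no linear term, of any order in $\sigma$.

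{\em The third result is that unknown inputs cause drift even when they cause no ambiguity.} With stereo and known attitude, noise-free images determine displacement exactly. Nevertheless, for each $\epsilon>0$ the worst-case error of every estimator is at least $t^{1-o(1)}$ (Claim~\ref{cl-ui}).

\subsection*{Related work}

Observability with constant biases is analyzed in \cite{JS,KS,YGZH}, and a recent observer with almost global convergence is given in \cite{BTFB}. These results do not control the accumulation of bias due to noise. Error growth in stereo odometry is studied in \cite{OMSM}, and its bias is estimated or reduced in \cite{DG,FBK}. The estimator of \cite{Zeng} is consistent as the number of features per frame tends to infinity. We know of no earlier worst-case drift bound without a linear term at a fixed noise level and a fixed number of features.

Several of our ingredients are known. The linear equations of Sect.~\ref{sect-red} are those of closed-form initialization \cite{Mar}, and \cite{KMFS} estimates the gyro bias by minimizing their residual. We eliminate features by a division-free version of the null-space projection of \cite{MR}. Adding imaginary noise to remove the bias of an entire function of a Gaussian mean is due to Stefanski \cite{Ste,NS}. That device does not apply to triangulation, which has poles. Our observation is that an IMU allows navigation with entire functions only, with moments that stay bounded over time. The proof of Claim~\ref{cl-ui} uses moment matching, as developed for additive functionals in \cite{LNS,CL,CC}, and a change-of-expectation inequality of the kind used in \cite{CL,DS}. The lower bound $\epsilon t$ uses the scale ambiguity found in \cite{HTS}.

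\subsection{Notation}

The pose of the body is $(R(t),T(t))\in\SO(3)\times\RR^3$, with $T(0)=0$ and $\dot R=R[\w]$, where $[\w]v=\w\times v$. Gravity $\gamma\neq0$ is known, and $\pi(X)=(X_1/X_3,X_2/X_3)$. The unit of time is the frame period. Transposes never include complex conjugation, norms of complex vectors are Hermitian, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\subsection{Sensor model}

The IMU measures
\begin{align}
\w\imu(t)&=\w(t)+\beta+n_\w(t)+d_\w(t),\\
\alpha\imu(t)&=R^T(t)\bigl(\ddot T(t)-\gamma\bigr)+a+W(t)+n_\alpha(t)+d_\alpha(t).
\end{align}
The offsets $\beta,a$ are unknown constants. Each of $n_\w,n_\alpha$ is a sum of two centered Gaussian processes: sampled white noise, held over the IMU sampling period, and a stationary Gauss--Markov (Ornstein--Uhlenbeck) bias. The process $W$ is a Brownian motion with $W(0)=0$. Each of these processes is $\sigma$ times a process of fixed, known law, and any of them may vanish. The {\em unknown inputs} $d=(d_\w,d_\alpha)$ are deterministic and may depend on the motion and the scene in any way, subject to
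\begin{equation}\label{eq-d}
\|d_\w(t)\|\le\epsilon,\qquad \|d_\alpha(0)\|\le\epsilon,\qquad\|\dot d_\alpha(t)\|\le\epsilon .
\end{equation}

\subsection{Imaging model and alignment}

Fix integers $m,N$ and let $t_j=jm$. Group $j=0,1,\dots$ consists of $N$ static points $X^i$, seen in the frames $k=t_j,\dots,t_{j+1}$ and in no others:
\begin{equation}
y^i(k)=\pi\bigl(R_{cb}R^T(k)(X^i-T(k))+T_{cb}\bigr)+n^i(k),\qquad n^i(k)\sim N(0,\sigma^2I).
\end{equation}
We write $R_{cb}=\exp[\vartheta]$ and call $\theta=(\beta,\vartheta,T_{cb})$ the {\em calibration}. Its true value $\theta^*$ lies in a known closed ball $\Theta\subset\RR^9$ of positive radius. There may also be a {\em compass}, which measures $y^\mu_j=R^T(t_j)\mu+n^\mu_j$, with $n^\mu_j\sim N(0,\sigma^2I)$ and a known vector $\mu$ not parallel to $\gamma$. All noise sources are mutually independent, and $\sigma>0$.

We estimate $z(t)=e^TT(t)$ at the times $t=Km$, $K\ge1$, from the first $K$ groups and the other data on $[0,t]$. The unit vector $e$ is vertical if there is no compass, and arbitrary otherwise. In both cases
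\[
e=c_1\gamma+c_2\,\mu+c_3\,\gamma\times\mu
\]
with known coefficients, where $c_2=c_3=0$ without a compass.

\subsection{Model reduction}\label{sect-red}

Consider one group, with time measured from $t_j$. Let $x=(v,\Gamma,b)\in\RR^9$ be a candidate for velocity and gravity in the body frame at $t_j$, and for the accelerometer bias. Let $P=(P^1,\dots,P^N)$ be candidate points in that frame. For a candidate $\theta$, define
\begin{equation}\label{eq-pre}
\dot Q=Q[\w\imu-\beta],\quad Q(0)=I,\qquad
p(\tau;x)=\tau v+\tfrac12\tau^2\Gamma+\int_0^\tau(\tau-s)\,Q(s)\bigl(\alpha\imu(s)-b\bigr)ds .
\end{equation}
The state predicted for the next group is
\begin{equation}
Ax+u\doteq\bigl(Q^T(m)\dot p(m;x),\;Q^T(m)\Gamma,\;b\bigr).
\end{equation}
The image residuals $\begin{bmatrix}I_2&-y^i(k)\end{bmatrix}\bigl(R_{cb}Q^T(k)(P^i-p(k;x))+T_{cb}\bigr)$, for $1\le i\le N$ and $0\le k\le m$, are affine in $(x,P)$. We stack them as
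\begin{equation}
\rho(x,P,\theta)=Hx+GP-h .
\end{equation}
The arrays $A,u,H,G,h$ depend on $\theta$ and on the data of the group. The matrices $A,H,G$ do not depend on $\alpha\imu$.

We call the data {\em ideal} if all noises and unknown inputs vanish. For ideal data and $\theta=\theta^*$, the true values $x_j=(R^T(t_j)\dot T(t_j),R^T(t_j)\gamma,a)$ and $P_j$ satisfy
\begin{equation}\label{eq-ideal}
\rho(x_j,P_j,\theta^*)=0,\qquad x_{j+1}=Ax_j+u,\qquad z(t_{j+1})-z(t_j)=\Delta(x_j),
\end{equation}
where $\Delta(x)\doteq(c_1\Gamma+c_2\,y^\mu_j+c_3\,\Gamma\times y^\mu_j)^Tp(m;x)$.

\section{Analysis of the model}

A {\em configuration} consists of a motion, a scene, and the constants $\theta^*$ and $a$.

\begin{defn}[Admissible configurations]
The class $\Cl_\Lambda$ consists of the configurations with the following two properties.
\begin{description}
\item[(B)] The norms of $\w,\dot\w,\ddot\w,\dot T,\ddot T,\dddot T,a$ are at most $\Lambda$. In the camera frame, every visible point has norm at most $\Lambda$ and depth at least $1/\Lambda$.
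\item[(E)] For the ideal data of every group $j$, all $x,P$ and all $\theta\in\Theta$,
\[
\|\rho(x,P,\theta)\|\ge\Lambda^{-1}\|(x-x_j,\;P-P_j,\;\theta-\theta^*)\| .
\]
\end{description}
\end{defn}
Condition (E) is our form of sufficient excitation: the noise-free model with constant biases is observable on each group, uniformly. We verify it on an example in Sect.~\ref{sect-ex}. The {\em minimax drift} is
\[
\mathcal D(t)=\inf_{\hat z}\ \sup\ \|\hat z-z(t)\|_2 ,
\]
where the infimum is over all estimators, possibly randomized, and the supremum is over $\Cl_\Lambda$ and the inputs \eqref{eq-d}. Unless stated otherwise, constants depend only on $\Lambda,m,N,\Theta,\gamma,\mu$ and the fixed noise laws. They do not depend on $t,\sigma,\epsilon$ or the configuration.

Recovering displacement from images alone requires a division by parallax. With an IMU, displacement is a polynomial in the state, by \eqref{eq-ideal}, and images are needed only to contract the state error. An approximate inverse suffices for this purpose: the approximation changes the rate of contraction but not the fixed point. We therefore avoid division altogether. Let
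\begin{equation}
\Pi=\det(G^TG)\,I-G\operatorname{adj}(G^TG)\,G^T,\qquad\text{so that}\qquad\Pi G=0 .
\end{equation}
Given $\theta$, an initial state $\hat x_0$, and constants $\kappa,\ell$ fixed in Lemma~\ref{lem-err}, the {\em complex observer} is as follows.
\begin{enumerate}
\item Simulate an independent copy of all the noise sources, including $W$. Multiply it by $\ii=\sqrt{-1}$ and add it to the measurements. All arrays are computed from these complex data.
\item In group $j$, obtain $\bar x_j$ from $\hat x_j$ by applying $\ell$ times the map
\begin{equation}\label{eq-corr}
x\mapsto x-\kappa H^T\Pi\,(Hx-h).
\end{equation}
\item Set $\hat x_{j+1}=A\bar x_j+u$ and $\hat z(t_{j+1})=\hat z(t_j)+\operatorname{Re}\Delta(\bar x_j)$, starting from $\hat z(0)=0$.
\end{enumerate}

\begin{claim}[Unbiased observer]\label{cl-unb}
There are $\sigma_0,C>0$ with the following property. Let $\epsilon=0$ and $\sigma\le\sigma_0$, and run the complex observer with $\theta=\theta^*$ and $\hat x_0=x_0$. Then, for every configuration in $\Cl_\Lambda$ and every $t=Km$,
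\[
\E\,\hat z(t)=z(t),\qquad\Var\hat z(t)\le C\sigma^2t .
\]
If instead $\hat x_0=0$, the same variance bound holds and $|\E\,\hat z(t)-z(t)|\le C$.
\end{claim}

When the calibration is unknown, we first estimate it from the same complex data:
\begin{equation}\label{eq-cal}
\hat\theta\in\arg\min_{\theta\in\Theta}\ \frac1K\sum_{j<K}\operatorname{Re}J_j,\qquad
J_j=\det\Bigl(\begin{bmatrix}H&G&h\end{bmatrix}^T\begin{bmatrix}H&G&h\end{bmatrix}\Bigr)\ \text{ for group } j .
\end{equation}
Any measurable choice of minimizer will do. We then run the observer with $\theta=\hat\theta$ and $\hat x_0=0$, and clip its output to $[-\Lambda t,\Lambda t]$. This estimator does not use the value of $\epsilon$.

\begin{claim}[Drift law]\label{cl-law}
There are $\sigma_0,\epsilon_0,c,C>0$ such that the following hold for $0<\sigma\le\sigma_0$, $0\le\epsilon\le\epsilon_0$ and $t=Km$.
\begin{description}
\item[(a)] For every configuration in $\Cl_\Lambda$ and all inputs satisfying \eqref{eq-d},
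\[
\|\hat\theta-\theta^*\|_2\le C\bigl(\sigma/\sqrt t+\epsilon\bigr),\qquad
\|\hat z(t)-z(t)\|_2\le C\bigl(1+\sigma\sqrt t+\epsilon t\bigr).
\]
\item[(b)] Suppose that $\Cl_{\Lambda/2}$ contains a configuration with $|z(t_j)|\ge t_j/\Lambda$ for all $j$. Then, for $t\ge\sigma^{-2}$,
\[
c\,\bigl(\sigma\sqrt t+\epsilon t\bigr)\ \le\ \mathcal D(t)\ \le\ C\,\bigl(\sigma\sqrt t+\epsilon t\bigr).
\]
\end{description}
\end{claim}
Randomization is not essential in either claim. Averaging over the simulated noise preserves the mean and does not increase the variance or the mean-square error.

The term $\epsilon t$ in the lower bound comes from an ambiguity of scale. One might expect that removing the ambiguity would restore the random walk. The next claim shows that it does not.

\begin{defn}[Neighborhood of a configuration]
Given a configuration with translation $T_\circ$ and points $X^i_\circ$, let $\Nb_\delta$ be the set of configurations with the same $R(\cdot),\theta^*,a$ such that the first three derivatives of $T-T_\circ$ have norm at most $\delta$, and $X^i-T(k)$ is within $\delta$ of $X^i_\circ-T_\circ(k)$ whenever point $i$ is visible.
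\end{defn}

\begin{claim}[Drift without ambiguity]\label{cl-ui}
Fix $\sigma,\epsilon,\delta>0$ and any configuration satisfying {\rm(B)}. Give the estimator, in addition, $R(\cdot),\theta^*,a$ and the images of a second camera, forming a rectified stereo pair with the first, with independent noise of the same level. There is a constant $C$, depending also on $\sigma,\epsilon,\delta$, such that for all $t=Km$ and $V\ge16$ the following holds. If $\Var\hat z\le Vt$ for all configurations in $\Nb_\delta$ and all inputs \eqref{eq-d}, then for one of them
\[
|\E\,\hat z-z(t)|\ \ge\ t\,\exp\Bigl(-C\,\frac{\log V}{\log\log V}\Bigr).
\]
Consequently, for $t\ge16$ every estimator has worst-case root-mean-square error at least $t^{1-C/\log\log t}$ on $\Nb_\delta$.
\end{claim}
For a reference configuration in $\Cl_{\Lambda/2}$ and small $\delta$, we have $\Nb_\delta\subset\Cl_\Lambda$ (Lemma~\ref{lem-open}). On such a set, with the same sensors and $\sigma\le\sigma_0$, the error is thus $O(\sqrt t)$ for $\epsilon=0$ and at least $t^{1-o(1)}$ for every $\epsilon>0$. All proofs are in the appendix.

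\section{A worked example}\label{sect-ex}

We show that the hypotheses of Claim~\ref{cl-law} can be met. Take $m=10$ and any $\theta^*$ with $\|\vartheta^*\|\le\pi$. Let $Q_1,Q_2$ be small nontrivial rotations about different axes. The platform rests on $[0,2]$ and translates a short distance along $e$ on $[2,3]$. It turns to the relative attitude $Q_1$ on $[3,4]$ and rests on $[4,6]$. It turns to $Q_2$ on $[6,7]$, rests on $[7,9]$, and turns back to its initial attitude on $[9,10]$. All transitions are smooth. Choose $N\ge8$ generic points that stay in front of the camera. Repeat the motion periodically, translating the points with it, so that all groups have the same ideal data.

Consider a variation $(\delta x,\delta P,\delta\theta)$ in the kernel of the differential of $\rho$ at the truth. It fixes all images to first order. By the eight-point algorithm for frames $0$ and $3$, followed by triangulation and resection \cite{HZ}, it acts on cameras and points as an infinitesimal similarity, with some scale rate $\lambda$. In particular the relative rotations $R_{cb}Q(k)R_{cb}^T$ do not vary. For $k=1$ this gives $\delta\beta=0$. For $k=4,7$ it shows that the rotation vector of $R_{cb}^T\delta R_{cb}$ is fixed by $Q_1$ and $Q_2$, so $\delta\vartheta=0$.

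Let $r=-R_{cb}^TT_{cb}$, so that the optical center is $o(k)=p(k)+Q(k)r$. The similarity has no rotational part, hence
\[
k\,\delta v+\tfrac12k^2\delta\Gamma-\int_0^k(k-s)Q(s)\,ds\ \delta b+(Q(k)-I)\,\delta r=\lambda\,(o(k)-o(0)).
\]
The cases $k=1,2$ give $\delta v=0$ and $\delta\Gamma=\delta b$. Second differences at $k=5,8$ give $Q_1\delta b=\delta b=Q_2\delta b$, so $\delta b=0$. Then $k=3$ gives $\lambda=0$, and $k=4,7$ give $\delta r=0$. The similarity is therefore trivial, and $\delta P=0$.

Thus the differential is injective. Since $\rho$ is affine in $(x,P)$, it differs from its linearization by at most $C\|\theta-\theta^*\|\,\|(x-x_j,P-P_j,\theta-\theta^*)\|$. So (E) holds if $\Theta$ is a small enough ball about $\theta^*$. For large $\Lambda$, the configuration lies in $\Cl_{\Lambda/2}$ and satisfies $|z(t_j)|\ge t_j/\Lambda$.

\section{Discussion}

In the model studied here, an IMU does more than supply scale and the direction of gravity. When its errors are noise of known law, it allows the statistical bias of vision to be removed exactly. An unknown input in the accelerometer bias, however small, takes this ability away, even when noise-free data would determine the displacement. The modeling distinction drawn in \cite{HTS} therefore decides the exponent of the drift.

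The results have limits. We have not optimized $\sigma_0$ or $C$, and we report no experiments. Exact cancellation requires the true noise law. Horizontal position without a compass is not covered. The constant in Claim~\ref{cl-ui} deteriorates as $\sigma$ or $\epsilon$ decreases, so that claim describes growth in time and not the size of the error on a short run. Finally, the gyro bias is a constant plus a stationary process plus a bounded input. We do not know whether the same law holds if it is an unbounded random walk, or if only its rate is bounded. Unlike the accelerometer bias, it enters \eqref{eq-pre} nonlinearly.

\appendix
\section{Proofs}

\subsection{Definitions}

Let $\HH=L^2([0,m];\RR^3)^2\times\RR^3\times\RR^{2N(m+1)}\times\RR^3\times\RR^9$, and let $\HH_\CC$ be its complexification. With signals restricted to $[t_j,t_{j+1}]$, define the following elements of $\HH$:
\begin{align*}
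n_j&=\bigl(n_\w,\ n_\alpha+W-W(t_j),\ W(t_{j+1})-W(t_j),\ (n^i(k))_{i,k},\ n_j^\mu,\ 0\bigr),\\
d_j&=\bigl(d_\w,\ d_\alpha-d_\alpha(t_j),\ d_\alpha(t_{j+1})-d_\alpha(t_j),\ 0,\ 0,\ 0\bigr),\\
\iota(\theta)&=(0,0,0,0,0,\ \theta-\theta^*).
\end{align*}
Then $\|d_j\|\le C\epsilon$. A prime denotes the simulated copy of a noise. We put $\zeta_j=n_j+\ii n_j'$ and $\zeta=(\zeta_j)_{j<K}$. The total perturbation of group $j$ is
\[
\xi_j=\zeta_j+d_j+\iota(\theta).
\]
In the upper bounds we always take $\sigma_0,\epsilon_0\le1$.

\begin{defn}
A family of maps $F_j$ on $\HH_\CC$ is {\em tame} if each is entire and $\|F_j(\xi)\|\le Ce^{C\|\xi\|}$, with $C$ independent of $j$ and of the configuration in $\Cl_\Lambda$.
\end{defn}
Sums and products of tame families are tame. By Cauchy's estimate on unit balls, their derivatives of any fixed order satisfy bounds of the same form.

\subsection{Preliminary claims}

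We use two standard inequalities \cite{Bog,Pis}. Let $Z$ be a centered Gaussian vector in a separable real Hilbert space, with covariance operator of norm at most $\varsigma^2$. If $F$ is real and locally Lipschitz, $F(Z)$ is integrable and $2\le p<\infty$, then
\begin{equation}\label{eq-poin}
\|F(Z)-\E F(Z)\|_p\le C_p\,\varsigma\,\bigl\|\,\|\nabla F(Z)\|\,\bigr\|_p .
\end{equation}
If $F$ is $L$-Lipschitz, then $\E e^{\lambda(F(Z)-\E F(Z))}\le e^{\lambda^2L^2\varsigma^2/2}$.

\begin{lemma}\label{lem-noise}
Inequality \eqref{eq-poin} holds for $Z=\zeta$ with $\varsigma=C\sigma$. For every set $I$ of indices and every $\lambda\ge0$,
\begin{equation}\label{eq-mgf}
\E\exp\Bigl(\lambda\sum_{j\in I}\|\zeta_j\|\Bigr)\le\exp\bigl(C|I|(\lambda\sigma+\lambda^2\sigma^2)\bigr).
\end{equation}
If $F$ is entire on $\HH_\CC^K$ and $F(\zeta)$ is integrable, then
\begin{equation}\label{eq-mean}
\E F(\zeta)=F(0).
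\end{equation}
\end{lemma}
\begin{proof}
The covariance kernels of $n_\w$ and $n_\alpha$ are bounded by $C\sigma^2e^{-c|t-s|}$, so they define operators of norm at most $C\sigma^2$ on $L^2$. The other contributions to $n_j$ are independent across groups and have second moments at most $C\sigma^2$. Hence the covariance of $\zeta$, viewed as a real vector, has norm at most $C\sigma^2$, for every $K$. Also $\E\|\zeta_j\|\le C\sigma$. The sum in \eqref{eq-mgf} is $\sqrt{|I|}$-Lipschitz, which gives \eqref{eq-mgf}.

The real and imaginary parts of $\zeta$ are independent, identically distributed centered Gaussians. So $e^{\ii\phi}\zeta$ has the law of $\zeta$ for every real $\phi$. By Fubini's theorem and the mean value property,
\[
\E F(\zeta)=\E\,\frac1{2\pi}\int_0^{2\pi}F(e^{\ii\phi}\zeta)\,d\phi=F(0).\qedhere
\]
\end{proof}

For the complex data, we take as the true state
\[
x_j=\bigl(R^T(t_j)\dot T(t_j),\ R^T(t_j)\gamma,\ b_j\bigr),\qquad b_j=a+W(t_j)+\ii W'(t_j)+d_\alpha(t_j),
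\]
and we write $\tilde x_j=\hat x_j-x_j$. Although $b_j$ is unbounded in $j$, it does not appear in the error equations.

\begin{lemma}[Error dynamics]\label{lem-err}
The constants $\kappa,\ell$ can be chosen so that, for every configuration in $\Cl_\Lambda$,
\begin{equation}\label{eq-err}
\tilde x_{j+1}=M_j(\xi_j)\,\tilde x_j+q_j(\xi_j),\qquad
\Delta(\bar x_j)-\bigl(z(t_{j+1})-z(t_j)\bigr)=\varphi_j(\tilde x_j,\xi_j).
\end{equation}
Here $M_j,q_j$ are tame, $\varphi_j$ is a polynomial of degree at most two in $\tilde x_j$ with tame coefficients, and
\[
\|M_j(\xi)\|\le\tfrac12e^{C\|\xi\|},\qquad q_j(0)=0,\qquad\varphi_j(0,0)=0 .
\]
\end{lemma}
\begin{proof}
Both $p$ and $Hx-h$ depend on $\alpha\imu$ and $b$ only through $\alpha\imu-b$. Thus subtracting a constant from both $\alpha\imu$ and the last component of $\hat x_j$ subtracts it from the last components of $\bar x_j$ and $\hat x_{j+1}$, and changes neither their other components nor $\Delta(\bar x_j)$.

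Subtract $b_j$ in this way, and also from $x_j$ and $x_{j+1}$. The data and the calibration become their ideal values with $a=0$, plus the corresponding coordinates of $\xi_j$. The last component of $x_j$ becomes $0$. That of $x_{j+1}$ becomes $b_{j+1}-b_j$, which is the third coordinate of $\xi_j$. The map \eqref{eq-corr} is affine and $\Delta$ is quadratic, so we obtain \eqref{eq-err} with
\[
M_j=A(I-\kappa S)^\ell,\qquad S=H^T\Pi H .
\]

The ideal data are bounded, by (B). The Peano--Baker series shows that $Q$, as a continuous function on $[0,m]$, is entire in $\xi$, with
\[
\|Q(\tau)\|\le\exp\int_0^m\|\w\imu-\beta\|\le Ce^{C\|\xi\|}.
\]
The matrix $\exp[\vartheta]$ is tame as well. Every other quantity is obtained from these and the data by a fixed number of sums, products and integrations over subintervals of $[0,m]$. This proves tameness for any fixed $\kappa,\ell$.

Now let $\xi=0$. By (E), all singular values of $\begin{bmatrix}H&G\end{bmatrix}$, and so of $G$, are at least $1/\Lambda$. The matrix $\Pi$ is $\det(G^TG)$ times the orthogonal projector onto the complement of the range of $G$. Hence $S$ is real and symmetric, and for real $x$,
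\[
x^TSx=\det(G^TG)\min_P\|Hx+GP\|^2\ge\Lambda^{-6N-2}\|x\|^2 .
\]
Also $\|S\|,\|A\|\le C_1$ for a constant $C_1$. Take $\kappa=1/C_1$, and $\ell$ so large that $C_1(1-\kappa\Lambda^{-6N-2})^\ell\le\frac12$. Then $\|M_j(0)\|\le\frac12$, and the derivative bound gives
\[
\|M_j(\xi)\|\le\tfrac12+C\|\xi\|e^{C\|\xi\|}\le\tfrac12e^{3C\|\xi\|}.
\]
Finally, at $\xi=0$ we have $\Pi(Hx_j-h)=-\Pi GP_j=0$, so \eqref{eq-corr} fixes $x_j$. Together with \eqref{eq-ideal}, this gives $q_j(0)=0$ and $\varphi_j(0,0)=0$.
\end{proof}

Let $\Err(\xi;\tilde x_0)=\sum_{j<K}\varphi_j(\tilde x_j,\xi_j)$, with $\tilde x_j$ generated by \eqref{eq-err}. This function is entire and $\Err(0;0)=0$. Before clipping, $\hat z(t)-z(t)=\operatorname{Re}\Err$.

\begin{lemma}[Accumulated error]\label{lem-acc}
There are $\sigma_0,r_0,C>0$ such that the following hold for $\sigma\le\sigma_0$ and every deterministic $\tilde x_0$ with $\|\tilde x_0\|\le2\Lambda+\|\gamma\|+1$.
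\begin{enumerate}
\item[(i)] $|\E\,\Err(\zeta;\tilde x_0)|\le C\|\tilde x_0\|$.
\item[(ii)] $\Var\operatorname{Re}\Err(\zeta;\tilde x_0)\le C\sigma^2K$.
\item[(iii)] There is a random variable $L$ with $\|L\|_4\le CK$ such that, simultaneously for all $\eta\in\HH^K_\CC$ with $\max_j\|\eta_j\|\le r_0$,
\[
|\Err(\zeta+\eta;\tilde x_0)-\Err(\zeta;\tilde x_0)|\le L\max_j\|\eta_j\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_0$ exceed the constants in the exponents of the bounds of Lemma~\ref{lem-err}, including the bounds for first derivatives. Put
\[
w_j=e^{C_0(\|\zeta_j\|+r_0)},\qquad\Phi_{i,j}=\prod_{i\le l<j}\frac{w_l}2,\qquad B_j=\sum_{i=0}^j\Phi_{i,j}.
\]
Apply \eqref{eq-mgf} with $\lambda=20C_0$. For small enough $\sigma_0$ and $r_0$, it gives $\|\prod_{l\in I}w_l\|_{20}\le(3/2)^{|I|}$ for every $I$. Therefore
\begin{equation}\label{eq-mom}
\|w_j\|_{20}\le3/2,\qquad\|\Phi_{i,j}\|_{20}\le(3/4)^{j-i},\qquad\|B_j\|_{20}\le4 .
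\end{equation}

Suppose that $\|\xi_j-\zeta_j\|\le r_0$ for all $j$. Then $\|M_j\|\le w_j/2$ and $\|q_j\|\le Cw_j$. Solving \eqref{eq-err} gives $1+\|\tilde x_j\|\le CB_j$. In particular $|\Err|\le C\sum_jw_jB_j^2$, which is square integrable. The partial derivatives satisfy, for $j>i$,
\[
\Bigl\|\frac{\partial\varphi_i}{\partial\xi_i}\Bigr\|\le Cw_iB_i^2,\qquad
\Bigl\|\frac{\partial\tilde x_{i+1}}{\partial\xi_i}\Bigr\|\le Cw_iB_i,\qquad
\Bigl\|\frac{\partial\tilde x_j}{\partial\tilde x_{i+1}}\Bigr\|\le\Phi_{i+1,j},\qquad
\Bigl\|\frac{\partial\varphi_j}{\partial\tilde x_j}\Bigr\|\le Cw_jB_j .
\]
By the chain rule,
\[
\Bigl\|\frac{\partial\Err}{\partial\xi_i}\Bigr\|\le L_i\doteq Cw_iB_i^2+C\sum_{i<j<K}w_jB_j\,\Phi_{i+1,j}\,w_iB_i .
\]
Each term is a product of at most five of the variables in \eqref{eq-mom}. H\"older's inequality and a geometric sum give $\|L_i\|_4\le C$. Statement (iii) follows with $L=\sum_iL_i$. Statement (ii) follows from \eqref{eq-poin}, which bounds the variance by $C\sigma^2\sum_i\E L_i^2$.

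For (i), \eqref{eq-mean} gives $\E\,\Err(\zeta;0)=\Err(0;0)=0$. On the segment from $0$ to $\tilde x_0$, the derivative of $\Err$ with respect to the initial error is at most $C\sum_jw_jB_j\Phi_{0,j}$. This has bounded mean by \eqref{eq-mom}.
\end{proof}

\begin{lemma}[Calibration]\label{lem-cal}
The estimate \eqref{eq-cal} satisfies $\|\hat\theta-\theta^*\|\le C\epsilon+U$, for a random variable $U\ge0$ with $\|U\|_4\le C\sigma/\sqrt K$.
\end{lemma}
\begin{proof}
Subtracting a constant from $\alpha\imu$ changes $h$ by a combination of the columns of $H$, so it does not change $J_j$. As in Lemma~\ref{lem-err}, it follows that $J_j=J_j(\xi_j)$ is tame. Define
\[
f(\theta)=\frac1K\sum_j\operatorname{Re}J_j(\zeta_j+d_j+\iota(\theta)),\quad
f_1(\theta)=\frac1K\sum_j\operatorname{Re}J_j(\zeta_j+\iota(\theta)),\quad
f_0(\theta)=\frac1K\sum_jJ_j(\iota(\theta)).
\]
For ideal data and any $\theta\in\Theta$, letting $(x,P)$ tend to infinity in (E) shows that the singular values of $\begin{bmatrix}H&G\end{bmatrix}$ are at least $1/\Lambda$. By the formula for Gram determinants and (E),
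\[
J_j(\iota(\theta))=\det\Bigl(\begin{bmatrix}H&G\end{bmatrix}^T\begin{bmatrix}H&G\end{bmatrix}\Bigr)\min_{x,P}\|\rho(x,P,\theta)\|^2\ge c\,\|\theta-\theta^*\|^2 ,
\]
and $J_j(0)=0$. Since $f(\hat\theta)\le f(\theta^*)$ and $\Theta$ is convex,
\begin{equation}\label{eq-basic}
c\|\hat\theta-\theta^*\|^2\le(f_0-f)(\hat\theta)-(f_0-f)(\theta^*)\le\|\hat\theta-\theta^*\|\,\sup_\Theta\|\nabla(f-f_0)\| .
\end{equation}

Let $C_2$ be a large constant and $Y=\frac{C_2}K\bigl(\sum_je^{2C_2\|\zeta_j\|}\bigr)^{1/2}$. By \eqref{eq-mgf}, $\|Y\|_{10}\le C/\sqrt K$. Fix $\theta\in\Theta$ and consider a partial derivative of $f_1-f_0$ in $\theta$, of order one or two. It has mean zero by \eqref{eq-mean}, and its gradient in $\zeta$ has norm at most $Y$. By \eqref{eq-poin}, its $L^{10}$ norm is at most $C\sigma/\sqrt K$. As $\Theta$ has dimension $9<10$, the Sobolev space $W^{1,10}(\Theta)$ embeds in $L^\infty(\Theta)$. Integrating over $\Theta$ therefore gives
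\[
\Bigl\|\sup_\Theta\|\nabla(f_1-f_0)\|\Bigr\|_{10}\le C\sigma/\sqrt K .
\]
Tameness also gives $\sup_\Theta\|\nabla(f-f_1)\|\le C\epsilon Y'$, where $Y'=\frac1K\sum_je^{C_2\|\zeta_j\|}$. We have $\E Y'\le C$. The gradient of $Y'$ has norm at most $Y$, so $\|Y'-\E Y'\|_{10}\le C\sigma/\sqrt K$. By \eqref{eq-basic}, the lemma holds with
\[
U=C\sup_\Theta\|\nabla(f_1-f_0)\|+C\,|Y'-\E Y'|.\qedhere
\]
\end{proof}

\subsection{Upper bounds on drift}

\begin{proof}[Proof of Claim~\ref{cl-unb}]
Here $\xi=\zeta$. Apply parts (i) and (ii) of Lemma~\ref{lem-acc}, with $\tilde x_0=0$ or $\tilde x_0=-x_0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl-law}(a)]
The first bound is Lemma~\ref{lem-cal}. For the second, put $\eta_j=d_j+\iota(\hat\theta)$, so that $\|\eta_j\|\le C_3\epsilon+U$. Take $\epsilon_0\le r_0/(2C_3)$. Since $|z(t)|\le\Lambda t$, clipping does not increase the error.

Lemma~\ref{lem-acc}(iii) holds for all small $\eta$ at once, so it applies although $\hat\theta$ depends on $\zeta$. On the event $\{U\le r_0/2\}$ it gives
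\[
|\hat z(t)-z(t)|\le|\operatorname{Re}\Err(\zeta;-x_0)|+L\,(C_3\epsilon+U).
\]
The first term has $L^2$ norm at most $C(1+\sigma\sqrt K)$, by (i) and (ii). The second has $L^2$ norm at most $\|L\|_4(C_3\epsilon+\|U\|_4)\le C(\epsilon K+\sigma\sqrt K)$. The complementary event has probability at most $C\sigma^2/K$, and on it the error is at most $2\Lambda t$. It contributes at most $C\sigma\sqrt t$.
\end{proof}

\subsection{Lower bounds on drift}

\begin{lemma}\label{lem-open}
There is a constant $\delta>0$ such that $\Nb_\delta\subset\Cl_\Lambda$ for every reference configuration in $\Cl_{\Lambda/2}$.
\end{lemma}
\begin{proof}
Condition (B) is clear for small $\delta$. For (E), write
\[
\rho(x,P,\theta)=H(x-x_j)+G(P-P_j)+\Bigl(\int_0^1\partial_\theta\rho\bigl(x_j,P_j,\theta^*+s(\theta-\theta^*)\bigr)ds\Bigr)(\theta-\theta^*).
\]
Within $\Nb_\delta$, the ideal data and $(x_j,P_j)$ change by $O(\delta)$. So do the three matrices in this formula, uniformly in $j$ and $\theta\in\Theta$. The constant $2/\Lambda$ in (E) thus decreases by at most $C\delta$.
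\end{proof}

\begin{proof}[Proof of Claim~\ref{cl-law}(b)]
The upper bound follows from (a), because $\sigma\sqrt t\ge1$. For the lower bound, suppose that two data distributions are within $1/2$ in total variation. Under one of them, any estimator errs by at least half the gap between the two values of $z(t)$ with probability at least $1/4$. So $\mathcal D(t)$ is at least a quarter of that gap. We compare the given configuration, with $d=0$, to two members of $\Nb_\delta$.

First, replace $T(\tau)$ by $T(\tau)+\lambda\tau e$ and move the points of group $j$ by $\lambda t_je$. The IMU and compass data are unchanged. Each image coordinate changes by at most $C\lambda$, so the Kullback--Leibler divergence is at most $C\lambda^2t/\sigma^2$. Take $\lambda=c\sigma/\sqrt t$ with $c$ small. The new configuration lies in $\Nb_\delta$, and Pinsker's inequality bounds the total variation by $1/2$. The gap is $c\sigma\sqrt t$.

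Second, let $o=T+Rr$ be the optical center in the spatial frame, with $r=-R_{cb}^TT_{cb}$. Replace $T$ by $T+\lambda(o-o(0))$ and each $X^i$ by $X^i+\lambda(X^i-o(0))$. All the vectors $X^i-o$ are multiplied by $1+\lambda$, so the images are unchanged. The IMU data are unchanged if we take $d_\w=0$ and $d_\alpha=-\lambda R^T\ddot o$. By (B), for $\lambda=c\epsilon$ with $c$ small, this input satisfies \eqref{eq-d} and the configuration lies in $\Nb_\delta$. The gap is at least $\lambda(t/\Lambda-2\|r\|)$. Since $t\ge\sigma_0^{-2}$, it is at least $c\epsilon t/(2\Lambda)$ when $\sigma_0$ is small.

The larger of the two bounds is at least half their sum.
\end{proof}

For Claim~\ref{cl-ui} we use a family of configurations, indexed by a displacement $s$, whose images have a finite limit as $s\to\infty$. Only small values of $s$ are admissible. The next lemma shows that the behavior at infinity nevertheless limits how well polynomials in the images can reproduce $s$.

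\begin{lemma}\label{lem-nu}
Let $F=(F_1,\dots,F_D)$, where $F_l(s)$ is an affine function of $s$ with values in $\RR^2$, divided by $1+a_ls$. Suppose that $1/\Lambda\le|a_l|\le1/(2\delta_1)$. For each $k\ge1$ there is a signed measure $\nu$ of total variation $1$, with finite support in $[-\delta_1,\delta_1]$, that annihilates every polynomial of degree at most $k$ in the coordinates of $F$ and satisfies
\[
\int s\,d\nu\ \ge\ g_k\doteq\delta_1\Bigl(\frac{\delta_1}{4\Lambda}\Bigr)^{Dk}.
\]
\end{lemma}
\begin{proof}
Let $\bar k=Dk+1$. Let $\nu_0$ have mass $(-1)^i/\bar k$ at $\delta_1\cos(i\pi/\bar k)$ for $0\le i\le\bar k$, with the two end masses halved. Its total variation is $1$. By discrete orthogonality of the Chebyshev polynomials, it annihilates polynomials of degree less than $\bar k$, and $\int s^{\bar k}d\nu_0=2^{1-\bar k}\delta_1^{\bar k}$.

Put $\Psi(s)=\prod_l(1+a_ls)^k$, so that $0<\Psi\le2^{Dk}$ on $[-\delta_1,\delta_1]$. A polynomial of degree at most $k$ in $F$, multiplied by $\Psi$, is a polynomial in $s$ of degree at most $Dk$. Hence $\Psi\nu_0$ annihilates it. On the other hand, $s\Psi(s)$ has degree $\bar k$ and leading coefficient $\prod_la_l^k$, so
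\[
\Bigl|\int s\,\Psi\,d\nu_0\Bigr|\ge\Lambda^{-Dk}\,2^{-Dk}\,\delta_1^{Dk+1}.
\]
Normalize $\pm\Psi\nu_0$ to have total variation $1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl-ui}]
Constants may now depend on $\sigma,\epsilon,\delta$.

{\em The family.} Let $\hat u_0,\dots,\hat u_m$ be the optical axes, in the spatial frame, at the frames of group $j$. For a uniformly random unit vector $w$, each event $|\hat u_l^Tw|<1/(2m+2)$ has probability $1/(2m+2)$. So there is a vector $\Xi_j$ of norm $4m+4$ with $|\hat u_l^T\Xi_j|\ge2$ for all $l$.

Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $s\in[-\delta_1,\delta_1]^K$, define
\[
T(\tau)=T_\circ(\tau)+\sum_js_j\chi(\tau-t_j)\,e,\qquad
d_\alpha(\tau)=-R^T(\tau)\sum_js_j\ddot\chi(\tau-t_j)\,e,\qquad d_\w=0 .
\]
Move the points of group $j$ by $\sum_{l<j}s_le+s_j\Xi_j$, where $s_j=0$ for $j\ge K$. For a small constant $\delta_1$, all these configurations lie in $\Nb_\delta$ and satisfy \eqref{eq-d}. The IMU data, the compass data and the side information do not depend on $s$, while $z(t)=z_\circ(t)+\sum_js_j$.

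Relative to the platform, the points of group $j$ have moved by $s_j\Xi_j$ in the first frame and by $s_j(\Xi_j-e)$ in the others. So the noise-free images of the group form a vector $F^j(s_j)$ that depends on $s_j$ alone. Both $\Xi_j$ and $\Xi_j-e$ have a component of absolute value between $1$ and $4m+5$ along each optical axis, and the reference depths lie in $[1/\Lambda,\Lambda]$. After decreasing $\delta_1$, Lemma~\ref{lem-nu} therefore applies to $F^j$ with $D=2N(m+1)$. Let $\nu_j$ be the resulting measure, for a degree $k$ to be chosen. It has total mass zero.

{\em Change of expectation.} Fix $s$. Let $p_{j,u}$ be the Gaussian density of the images of group $j$ when its parameter is $u$, and put $Y_j=\int(p_{j,u}/p_{j,s_j})\,d\nu_j(u)$. Under $s$, the $Y_j$ are independent and have mean zero, and
\[
\E_sY_j^2=\iint\exp\Bigl(\sigma^{-2}\bigl\langle F^j(u)-F^j(s_j),\,F^j(u')-F^j(s_j)\bigr\rangle\Bigr)\,d\nu_j(u)\,d\nu_j(u').
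\]
The argument of the exponential is bounded in absolute value by a constant $C_4$. The terms of order at most $k$ in its series integrate to zero. Hence
\[
\E_sY_j^2\le\tau_k\doteq e^{C_4}C_4^{k+1}/(k+1)!\,.
\]
Let $\mathcal B(s)=\E_s\hat z-z(t)$, and let $s^{j,u}$ be $s$ with its $j$th entry replaced by $u$. By the Cauchy--Schwarz inequality and the bound $\Var\hat z\le VKm$,
\begin{equation}\label{eq-cs}
\sum_j\int\mathcal B(s^{j,u})\,d\nu_j(u)
=\E_s\Bigl[(\hat z-\E_s\hat z)\sum_jY_j\Bigr]-\sum_j\int u\,d\nu_j(u)
\le K\bigl(\sqrt{Vm\tau_k}-g_k\bigr).
\end{equation}
The right-hand side is at most $-Kg_k/2$ as soon as $k!\ge VC_5^k$, for a suitable constant $C_5$. Since $k!\ge(k/e)^k$, this holds for all $V\ge16$ with $k=\lceil C_6\log V/\log\log V\rceil$ and $C_6$ large. (In these estimates $e$ is the base of the natural logarithm.)

{\em Accumulation.} The measures $2\nu_j^+$ and $2\nu_j^-$ are probabilities. For $\lambda\in[0,1]$, let $\mathcal P_\lambda$ be the product over $j$ of $2(1-\lambda)\nu_j^-+2\lambda\nu_j^+$. By the product rule and \eqref{eq-cs},
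\[
\frac d{d\lambda}\int\mathcal B\,d\mathcal P_\lambda
=2\int\sum_j\int\mathcal B(s^{j,u})\,d\nu_j(u)\,d\mathcal P_\lambda(s)\le-Kg_k .
\]
Integrating over $\lambda$ gives $\max_s|\mathcal B(s)|\ge Kg_k/2=t\,g_k/(2m)$, where the maximum is over the supports of $\mathcal P_0$ and $\mathcal P_1$. With our choice of $k$, this is the first assertion.

For the second, take $V=t$. Either the variance exceeds $t^2$ for some configuration and input, or the bias is at least $t^{1-C/\log\log t}$ for one of them.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bog} V.~I. Bogachev. {\em Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{BTFB} M.~Boughellaba, A.~Tayebi, J.~R. Forbes and S.~Berkane. Nonlinear observer design for visual-inertial odometry. arXiv:2601.07156, 2026.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Ann. Statist.} 39, 2011.
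\bibitem{CC} O.~Collier and L.~Comminges. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070, 2019.
\bibitem{DS} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. {\em Ann. Statist.} 51, 2023.
\bibitem{DG} G.~Dubbelman and F.~Groen. Bias reduction for stereo based motion estimation with applications to large scale visual odometry. {\em CVPR}, 2009.
\bibitem{FBK} S.~Farboud-Sheshdeh, T.~Barfoot and R.~Kwong. Towards estimating bias in stereo visual odometry. {\em Conf. on Computer and Robot Vision}, 2014.
\bibitem{HZ} R.~Hartley and A.~Zisserman. {\em Multiple View Geometry in Computer Vision}, 2nd ed. Cambridge University Press, 2004.
\bibitem{HTS} J.~Hernandez, K.~Tsotsos and S.~Soatto. Observability, identifiability and sensitivity of vision-aided inertial navigation. arXiv:1311.7434, 2013.
\bibitem{JS} E.~Jones and S.~Soatto. Visual-inertial navigation, mapping and localization: a scalable real-time causal approach. {\em Int. J. Robotics Research} 30, 2011.
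\bibitem{KMFS} J.~Kaiser, A.~Martinelli, F.~Fontana and D.~Scaramuzza. Simultaneous state initialization and gyroscope bias calibration in visual inertial aided navigation. {\em IEEE Robotics and Automation Letters} 2, 2017.
\bibitem{KS} J.~Kelly and G.~Sukhatme. Visual-inertial sensor fusion: localization, mapping and sensor-to-sensor self-calibration. {\em Int. J. Robotics Research} 30, 2011.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} 113, 1999.
\bibitem{Mar} A.~Martinelli. Closed-form solution of visual-inertial structure from motion. {\em Int. J. Computer Vision} 106, 2014.
\bibitem{MR} A.~Mourikis and S.~Roumeliotis. A multi-state constraint Kalman filter for vision-aided inertial navigation. {\em ICRA}, 2007.
\bibitem{NS} S.~Novick and L.~Stefanski. Corrected score estimation via complex variable simulation extrapolation. {\em J. Amer. Statist. Assoc.} 97, 2002.
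\bibitem{OMSM} C.~Olson, L.~Matthies, M.~Schoppers and M.~Maimone. Rover navigation using stereo ego-motion. {\em Robotics and Autonomous Systems} 43, 2003.
\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{Ste} L.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\em Comm. Statist. Theory Methods} 18, 1989.
\bibitem{YGZH} Y.~Yang, P.~Geneva, X.~Zuo and G.~Huang. Online self-calibration for visual-inertial navigation systems: models, analysis and degeneracy. arXiv:2201.09170, 2022.
\bibitem{Zeng} G.~Zeng, Y.~Shen, Z.~Hong, Y.~Hong, V.~Ila, G.~Shi and J.~Wu. Bias-eliminated PnP for stereo visual odometry: provably consistent and large-scale localization. arXiv:2504.17410, 2025.
\end{thebibliography}

\end{document}
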